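# Sampled versus freely placed forward solves: sharp exponents for surrogate-based unscented Kalman inversion with holomorphic forward maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive operator learning accelerates unscented Kalman inversion (UKI) by exchanging forward solves at the σ-points for solves at training points selected from random candidates. We determine the worst-case limits of this exchange over a ball of holomorphic forward maps. The prior is Gaussian with eigenvalues of order $k^{-a}$, $a>1$, and the data, the noise and the number $T$ of UKI steps are fixed. An algorithm makes $P\ge 3T$ solves at points of its choice and $Q$ solves at points selected from polynomially many candidates. The candidate laws may be adaptive, but each must be close to a Gaussian comparable with the prior. We prove that the optimal dimension-uniform error for the UKI mean is
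$$P^{-a}\min\{1,(P^{a+1}/Q^{a})^{\theta/2}\}$$
up to constants and a factor $Q^{o(1)}$. Here $\theta=1$ if the prior variances may be rescaled by bounded factors, and $\theta=(2a-2)/(2a-1)$ otherwise. Thus sampled solves bring no polynomial gain until $Q$ exceeds $P^{1+1/a}$. For $a=2$ and bounded $P$, matching $n$ freely placed solves takes $n^{2+o(1)}$ sampled solves in the first case and $n^{3+o(1)}$ in the second. The lower bound with $\theta=1$ also holds for the exact posterior mean.

**Key words.** Operator learning, Bayesian inverse problems, unscented Kalman inversion, lower bounds.

## 1. Introduction

In a Bayesian inverse problem for a partial differential equation, most of the computing time is spent on forward solves. Surrogates reduce this cost, and several methods train them where the approximate posterior has its mass [3, 4]. Gao, Yan and Zhou [1] combine this idea with operator learning and UKI [2]. In each cycle they draw many candidates from the current Gaussian approximation, select a few greedily, and fine-tune a DeepONet on them. UKI needs $2N+1$ solves per step in dimension $N$, while their method uses a few dozen per cycle. They report a speed-up of about ten. For linear maps they prove that a surrogate error $\epsilon$ moves the limit of UKI by $O(\epsilon)$.

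It is natural to ask how far a better network or selection rule could raise this speed-up. Stability estimates [1, 5, 6] bound the inversion error by the surrogate error, but give no lower bound on the number of solves. Lower bounds are known for learning a whole holomorphic map, from exact data [7] and from noisy data [9]; see also the survey [10]. The closest result is that of Adcock, Dexter and Moraga [7, 8]: for mean-square approximation of holomorphic functions on an infinite-dimensional cube, independent random samples are nearly as good as any design. This suggests that little is lost by training on random points.

We show that for the output of the inversion a power of the budget is lost, and we find that power. Our contributions, for the holomorphic class and the fixed parameters of Section 2, are as follows.

- We prove a lower bound for all randomized algorithms that combine freely placed solves with solves at selected random candidates. The candidate laws may be adaptive, subject to Assumption 3.1. The number of candidates enters only through a power of its logarithm.
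- We construct algorithms that match the bound up to an arbitrarily small power of $Q$, for all $P\ge3T$ and all $Q$. They draw their random points non-adaptively and evaluate all of them.
- We deduce that at accuracy $N^{-a}$ the worst-case speed-up over UKI is bounded. With boundedly many freely placed solves and polynomially many candidates, it is at most $N^{-1+o(1)}$.

To our knowledge this trade-off has not been determined before. Several ingredients come from earlier work. The lower bound uses Bakhvalov's averaging principle and the observation that high-degree polynomials act as noise on random samples [15]. Lemma A.1 is a version for adapted sequences of restricted isometry bounds for independent columns [16, 17]. The upper bound uses low-rank truncation of UKI [11], coefficient estimates in the manner of [12], the gain from symmetry exploited in [13], Smolyak's construction, and iterated Monte Carlo approximation [14].

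Section 2 fixes the setting. Section 3 defines the cost model, proves a stability lemma and states the main theorem. Section 4 gives examples, and Section 5 concludes. The main theorem is proved in Appendices A and B.

## 2. Background

### 2.1. Infinite-dimensional Bayesian inverse problems

We represent the unknown field by its first $N\ge4$ coordinates $x\in\mathbb R^N$ in the orthonormal Karhunen–Loève basis. The prior is $\gamma=\mathcal N(0,\Sigma)$ with $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. The data model is
$$y=G(x)+\text{noise},\qquad \text{noise}\sim\mathcal N(0,I_{N_y}),$$
and we fix an observation $y\ne0$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

**Assumption 2.1.** The sequence $(\lambda_k)_{k\ge1}$ is nonincreasing and $\lambda_k\asymp k^{-a}$ for some $a>1$.

**Assumption 2.2.** The forward map belongs to the class $\mathcal H$ of maps $G:\mathbb R^N\to\mathbb R^{N_y}$ that extend holomorphically to $\{z\in\mathbb C^N:|\operatorname{Im}z|<1\}$ and satisfy $|G(z)|\le e^{|z|}$ there.

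By Cauchy's estimates, $G$ and its first two derivatives are bounded on bounded subsets of $\{|\operatorname{Im}z|\le1/2\}$, uniformly in $G$ and $N$.

### 2.2. Unscented Kalman inversion

We use the iteration of [1, 2] with $\alpha\in(0,1]$, evolution covariance $\omega\Sigma$, $\omega>0$, and initial state $(r_0,C_0)=(0,\Sigma)$. The prediction step is
$$\hat r=\alpha r_t,\qquad \hat C=\alpha^2C_t+\omega\Sigma=LL^T,$$
where $L$ is the lower triangular Cholesky factor, with columns $L_j$. For $N\geq 4$ the σ-points are $\hat r$ and $\hat r\pm2L_j$, and the covariance weights are $1/8$.

The *exact data* of the step are $\mathbf d=(\hat y,D^+,D^-)$. Here $\hat y=G(\hat r)$, and row $j$ of $D^\pm\in\mathbb R^{N\times N_y}$ is $G(\hat r\pm2L_j)-G(\hat r)$. With
$$D=\tfrac14(D^+-D^-),\qquad J=LD,\qquad H=I+\tfrac18\sum_\pm(D^\pm)^TD^\pm\succeq I+D^TD,$$
the analysis step is
$$r_{t+1}=\hat r+JH^{-1}(y-\hat y),\qquad C_{t+1}=\hat C-JH^{-1}J^T. \tag{2.1}$$
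We fix $T\ge1$ and write $r_T(G)$ for the final mean. We also set $v_0=1$ and $v_{t+1}=\alpha^2v_t+\omega$.

The symbols $\lesssim$ and $\asymp$, and the word "bounded", allow constants that depend on $(\lambda_k),N_y,y,\alpha,\omega,T$ and on the parameters $B,\delta$ below. The constants never depend on $N$, on $G$ or on the budgets.

## 3. The cost of adaptive operator learning

### 3.1. Sampled and free solves

An algorithm performs a sequence of operations of three kinds.

- **Draw:** choose a law $\pi$ and receive a fresh candidate $x\sim\pi$.
- **Sampled solve:** evaluate $G$ at any candidate drawn so far.
- **Free solve:** evaluate $G$ at any point of $\mathbb R^N$.

Every choice may depend measurably on the history and on internal randomness. After at most $K$ draws, $Q$ sampled solves and $P$ free solves, the algorithm returns $\tilde r\in\mathbb R^N$. Other computation, including training, is not charged. We fix $B\ge4$ and restrict the candidate laws in one of two ways.

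**Assumption 3.1.** For every history, the chosen law satisfies
$$\pi(E)\le B\,\gamma'(E)^{1/B}\quad\text{for all Borel sets }E,\qquad \gamma'=\mathcal N(0,\Sigma'), \tag{3.1}$$
under one of the following rules.

- **(R), rescalable variances.** The matrix $\Sigma'$ is diagonal, may depend on the history, and satisfies $B^{-1}\Sigma\preceq\Sigma'\preceq B\Sigma$. We put $\theta=1$.
- **(F), fixed variances.** Here $\Sigma'=\Sigma$. We put $\theta=(2a-2)/(2a-1)$.

Rule (F) includes every posterior whose density with respect to the prior is at most $B$. Section 4.1 verifies (3.1) for the Gaussians produced by UKI. Points obtained in other ways, such as mirror images of earlier candidates, count as free solves. The optimal error is
$$e_N(P,Q,K)=\inf_{\text{algorithms}}\ \sup_{G\in\mathcal H}\ \mathbb E\,|\tilde r-r_T(G)|.$$

### 3.2. Stability of UKI

We measure the data of a step in a strong and a weak norm:
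$$\|\mathbf d\|_s^2=|\hat y|^2+\sum_\pm\|\Sigma^{-1/2}D^\pm\|_F^2,\qquad \|\mathbf d\|_w^2=|\hat y|^2+\sum_\pm\|\Sigma^{1/2}D^\pm\|_F^2.$$
An *inexact run* applies (2.1) at step $t$ with arbitrary data $\tilde{\mathbf d}_t$. Its *defect* at that step is the weak distance from $\tilde{\mathbf d}_t$ to the exact data at its own current state.

**Lemma 3.2.** *Under Assumptions 2.1 and 2.2 there are constants $A_0,\dots,A_{T-1}$ such that every inexact run with $\|\tilde{\mathbf d}_t\|_s\le A_t$ has the following properties.*

*(a) Its states satisfy $|\Sigma^{-1}r_t|\lesssim1$ and $C_t=v_t\Sigma-\Sigma E_t\Sigma\succeq c\Sigma$ for a constant $c>0$. Here $E_t\succeq0$, $\|E_t\|_F\lesssim1$ and $\operatorname{rank}E_t\le tN_y$.*

*(b) The exact data at its $t$-th state have strong norm at most $A_t$. This remains true if $\hat r$ is replaced by $\hat r+z$ with $z\in\mathbb C^N$, $|z|\le1/2$.*

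*(c) Its final mean differs from $r_T(G)$ by at most a constant times the largest defect.*

*Proof. Step 1: the Cholesky factor.* Suppose that $\hat C=v\Sigma-\Sigma E\Sigma\succeq\omega\Sigma$, where $E\succeq0$ and $v,\|E\|_F$ are bounded. Then $Y=\Sigma^{-1/2}L$ is lower triangular and $YY^T=vI-\Sigma^{1/2}E\Sigma^{1/2}$. The singular values of $Y$, and hence its diagonal entries, lie in $[\sqrt\omega,\sqrt v]$.

We have $Y=vY^{-T}-\Sigma^{1/2}E\Sigma^{1/2}Y^{-T}$, and $Y^{-T}$ is upper triangular. Therefore
$$Y=\Delta+\Sigma^{1/2}X,\qquad Y^{-1}=\Delta^{-1}-\Sigma^{1/2}(\Delta^{-1}XY^{-1}),$$
where $\Delta$ is the diagonal of $Y$. Both $X$ and $\Delta^{-1}XY^{-1}$ are strictly lower triangular with bounded Frobenius norm. It follows that $\Sigma^{-1/2}Y^{\pm1}\Sigma^{1/2}$ is bounded. So is $\Sigma^{1/2}Y^{\pm1}\Sigma^{-1/2}$, because $\lambda_i\le\lambda_j$ for $i>j$. For $V=L\Sigma^{-1/2}$ this says
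$$\|V^{\pm1}\|+\|\Sigma^{-1}V^{\pm1}\Sigma\|\lesssim1. \tag{3.2}$$

*Step 2: (a) and (b).* Suppose (a) holds at time $t$, with constants determined by $A_0,\dots,A_{t-1}$. Since $L_j=\sqrt{\lambda_j}Ve_j$, Taylor's formula gives
$$G(\hat r+z\pm2L_j)-G(\hat r+z)=\pm2\sqrt{\lambda_j}\,G'(\hat r+z)Ve_j+O(\lambda_j).$$
As $\|G'V\|_F\lesssim1$ and $\sum_j\lambda_j<\infty$, the exact data have bounded strong norm. We take this bound as $A_t$.

For any data of strong norm at most $A_t$,
$$J=\Sigma F,\qquad F=(\Sigma^{-1}V\Sigma)\,\Sigma^{-1/2}D,\qquad\|F\|_F\lesssim1.$$
Thus $\Sigma^{-1}r_{t+1}$ is bounded and $E_{t+1}=\alpha^2E_t+FH^{-1}F^T$. Moreover $C_{t+1}\succeq L(I+DD^T)^{-1}L^T$, which dominates a constant multiple of $\Sigma$. This proves (a) at time $t+1$. In particular, the exact run is among the runs considered.

*Step 3: (c).* For symmetric $S$ put $[S]=\inf\{\|X\|_F:S=X\Sigma+\Sigma X^T\}$. Mark the inexact run by tildes, and let $d_t=|r_t-\tilde r_t|+[C_t-\tilde C_t]$.

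Write the difference of the two predicted covariances as $X\Sigma+\Sigma X^T$. Step 1 applies along the segment between them. Differentiate $\hat C=V\Sigma V^T$ along this segment and put $Z=V^{-1}\dot V$. Then
$$Z\Sigma+\Sigma Z^T=X'\Sigma+\Sigma X'^T,\qquad X'=V^{-1}X(\Sigma^{-1}V^{-1}\Sigma)^T.$$
Since $Z$ is lower triangular, $Z_{ii}=X'_{ii}$ and $Z_{ij}=X'_{ij}+(\lambda_i/\lambda_j)X'_{ji}$ for $i>j$. Hence $\|Z\|_F\le2\|X'\|_F$, and (3.2) gives $\|V-\tilde V\|_F\lesssim d_t$.

Corresponding σ-points therefore differ by $O(d_t)$. Since $\operatorname{tr}\Sigma$ is bounded, the exact data at the two states differ by $O(d_t)$ in the weak norm. Let $d'$ be $d_t$ plus the defect. The data used by the two runs differ by $O(d')$ in the weak norm and are bounded in the strong norm. Pairing these bounds gives $\|H-\tilde H\|\lesssim d'$. The formula $J=V\Sigma^{1/2}D$ gives $\|J-\tilde J\|_F\lesssim d'$. Finally,
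$$JH^{-1}J^T-\tilde J\tilde H^{-1}\tilde J^T=(JH^{-1}-\tilde J\tilde H^{-1})F^T\Sigma+\Sigma\tilde F\tilde H^{-1}(J-\tilde J)^T.$$
Symmetrizing the right side shows that this matrix has $[\,\cdot\,]\lesssim d'$. By (2.1), $d_{t+1}\lesssim d'$, and (c) follows by induction. ∎

### 3.3. The optimal trade-off

Define
$$\mathcal R_\theta(P,Q)=P^{-a}\min\Big\{1,\ \big(P^{a+1}/Q^a\big)^{\theta/2}\Big\}.$$

**Theorem 3.3.** *Let Assumptions 2.1, 2.2 and 3.1 hold, and let $\delta>0$. There is a constant $A$ such that the following holds for all integers $P,Q\ge1$ and $K\ge\max\{Q,3\}$.*

*(i) For all $N$ sufficiently large in terms of $P,Q,K$,*
$$e_N(P,Q,K)\ge A^{-1}Q^{-\delta}(\log K)^{-A}\,\mathcal R_\theta(P,Q).$$
*Under rule (R) it suffices that $N\ge A(P+Q^\delta\log^2K)$. Under that rule the bound also holds with the exact posterior mean in place of $r_T(G)$.*

*(ii) If $P\ge3T$, then for all $N\ge4$,*
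$$e_N(P,Q,K)\le A\,Q^{\delta}\,\mathcal R_\theta(P,Q).$$

The proof is given in Appendices A and B.

**Remark 1.** The maps used for (i) are polynomials of bounded degree. For any fixed $\epsilon_0>0$ they can be chosen so that $G-G_0\in\epsilon_0\mathcal H$ for a known linear map $G_0$. A pre-trained surrogate of fixed accuracy $\epsilon_0$ therefore changes only the constant.

**Remark 2.** The exponent in rule (F) reflects the distance between σ-points and typical samples. The quadratic $\ell^{-a}\sum_{\ell\le k<2\ell}(1-x_k^2/\lambda_k)$ has bounded Hessian and equals $\ell^{1-a}$ at the origin. Its $L^2(\gamma)$ norm is only of order $\ell^{1/2-a}$. The ratio of the two exponents is $\theta$.

## 4. Examples

### 4.1. Example 1: UKI with an adaptively refined DeepONet

Consider Algorithm 2 of [1], started from $(0,\Sigma)$ with evolution covariance $\omega\Sigma$ and a fixed number $I_{\max}$ of cycles. Its offline and fine-tuning evaluations are sampled solves. Its evaluations at the means, which determine the anchor points, are at most $TI_{\max}+1$ free solves.

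**Proposition 4.1.** *Suppose that the surrogates and their first two derivatives are bounded on each ball, uniformly in $N$ and in the history. Then this algorithm obeys rule (R) for some $B$ independent of $N$. If $\omega=1-\alpha^2$, it obeys rule (F).*

*Proof.* With $z=0$, Steps 1 and 2 of Lemma 3.2 use only these derivative bounds. They remain valid after a restart, when $\hat r$ is a convex combination of earlier means. So each candidate law is $\mathcal N(r,C)$, where $|\Sigma^{-1}r|\lesssim1$, $c\Sigma\preceq C\preceq v\Sigma$, $v\asymp1$, and $v\Sigma-C$ has bounded rank.

Put $\Sigma'=v\Sigma$. The density of $\mathcal N(r,C)$ with respect to $\mathcal N(r,\Sigma')$ is at most $(\det\Sigma'/\det C)^{1/2}\lesssim1$. The density of $\mathcal N(r,\Sigma')$ with respect to $\gamma'$ has $L^2(\gamma')$ norm $\exp(|\Sigma'^{-1/2}r|^2/2)\lesssim1$. The Cauchy–Schwarz inequality gives (3.1). If $\omega=1-\alpha^2$, then $v=1$ throughout. ∎

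The solver in [1] returns a whole state. This does not affect the lower bound. Our hard maps have one-dimensional range, so we may take the state to be the scalar output times a fixed function.

### 4.2. Example 2: the largest possible speed-up

By Theorem 3.3 with $Q=1$ and $K=3$, the best dimension-uniform accuracy available from $n\geq 3T$ solves has order $n^{-a}$. Since UKI uses $(2N+1)T$ solves, $N^{-a}$ is a natural tolerance for comparing costs.

**Corollary 4.2.** *Suppose that a sequence of algorithms reproduces $r_T(G)$ in dimension $N$ with expected error $O(N^{-a})$, uniformly over $\mathcal H$. Then $P+Q\gtrsim N$. If, in addition, rule (R) holds, $P=O(1)$ and $K=N^{O(1)}$, then $Q\ge N^{2-o(1)}$.*

*Proof.* Simulate the draws internally and count every solve as free. Theorem 3.3(i) with budgets $(P+Q,1,3)$ shows that either $N\lesssim P+Q$ or $N^{-a}\gtrsim(P+Q)^{-a}$. This proves the first claim.

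For the second we may assume $Q\le N^2$. For small $\delta$ and large $N$ the dimension condition holds. Thus $N^{-a}\gtrsim Q^{-a/2-\delta}(\log N)^{-A}$, and $\delta$ is arbitrary. ∎

### 4.3. Example 3: the prior of the Darcy benchmark

The covariance $(-\Delta+9)^{-2}$ on the unit square, used in [1], has $a=2$. Over the class $\mathcal H$, with $K$ polynomial in $Q$, Theorem 3.3 gives the following dimension-uniform rates. The last two rows hold up to $o(1)$ in the exponents.

| Information | Optimal error | Solves needed for error $\epsilon$ |
|---|---|---|
| Free solves only | $P^{-2}$ | $P=\epsilon^{-1/2}$ |
| Rule (R) | $\min\{P^{-2},\,P^{-1/2}Q^{-1}\}$ | $Q=\epsilon^{-1}$ if $P=3T$ |
| Rule (F) | $\min\{P^{-2},\,P^{-1}Q^{-2/3}\}$ | $Q=\epsilon^{-3/2}$ if $P=3T$ |

## 5. Conclusion

We have found the optimal exponents for approximating the UKI mean of a holomorphic forward map from free and sampled solves. Within our model, no architecture or selection rule can improve them. If all solves cost the same, it is order-optimal to spend the whole budget on the leading σ-points.

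These are worst-case results for fixed data, noise level and number of steps. They do not assert that a particular PDE is hard, and they are consistent with the savings observed in [1] at moderate accuracy. We have not tracked how the constants grow for small noise or for data far from the prior. Adaptive sampling may be valuable in those regimes.

## Appendix A. Proof of Theorem 3.3(i)

The first lemma controls every possible selection of candidates at once.

**Lemma A.1.** *Let $Q\le K$ be a power of two, with $K\ge3$. Let $\phi_1,\dots,\phi_K$ be random vectors adapted to a filtration $(\mathcal F_j)$, with $|\phi_j|\le1$. Suppose that for every $\mathcal F_{j-1}$-measurable vector $w$,*
$$\mathbb P\big(|\langle\phi_j,w\rangle|>\sigma|w|\ \big|\ \mathcal F_{j-1}\big)\le K^{-9},\qquad\text{where }\sigma\sqrt Q\log_2(2Q)\le\tfrac1{32}.$$
*Then, with probability at least $1-2/K$, every unit vector $c$ with at most $Q$ nonzero entries satisfies*
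$$\Big|\sum_jc_j\phi_j\Big|^2\ge\sum_jc_j^2|\phi_j|^2-\tfrac12.$$

*Proof.* Put $w_j(c)=\sum_{i<j}c_i\phi_i$. Let $M$ be the maximum of $|\sum_jc_j\phi_j|$ over $Q$-sparse unit vectors. For $h=1,2,4,\dots,Q$ define
$$Z_h=\max_{c,\,S}\Big(\sum_{j\in S}\langle\phi_j,w_j(c)\rangle^2\Big)^{1/2},$$
where $c$ ranges over $h$-sparse unit vectors and $|S|\le h$. Set $Z_{1/2}=0$.

On each support of size $h$, choose a $1/K$-net of the unit sphere. Together these nets have at most $K^h(3K)^h\le K^{3h}$ points. Call $j$ exceptional for $c$ if $|\langle\phi_j,w_j(c)\rangle|>\sigma|w_j(c)|$. By successive conditioning, a fixed $c$ has $k$ or more exceptional indices with probability at most $K^{k}K^{-9k}$. Hence, outside an event of probability $\sum_hK^{3h-4h}\le2/K$, every net point at every level $h$ has at most $h/2$ exceptional indices.

Fix a net point and a set $S$. For $h\ge2$, splitting the point into two $h/2$-sparse vectors shows that the exceptional indices contribute at most $\sqrt2Z_{h/2}$. For $h=1$ there are none. The other indices contribute at most $\sigma M\sqrt h$. Passing from the net to the sphere gives
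$$(1-1/K)Z_h\le\sqrt2Z_{h/2}+\sigma M\sqrt h.$$
Divide by $\sqrt h$ and iterate, using $(1-1/K)^{-K}\le4$. We obtain $Z_Q\le4\sigma M\sqrt Q\log_2(2Q)\le M/8$. Now
$$\Big|\sum_jc_j\phi_j\Big|^2-\sum_jc_j^2|\phi_j|^2=2\sum_jc_j\langle\phi_j,w_j(c)\rangle,$$
and the right side has modulus at most $M/4$. Thus $M^2\le1+M/4$, so $M\le2$, and the claim follows. ∎

**Step 1: a random forward map.** By using maps with values in the span of $y$, we may assume $N_y=1$ and $y>0$. After enlarging the budgets by constant factors, we may assume that $Q$ is a power of two and $K\ge400$. We add unused prior draws so that there are exactly $K$ candidates $x^1,\dots,x^K$.

Put $\Lambda=\log K$ and fix an integer $p\ge\max\{2,1/\delta\}$. For large constants $A'$ and then $A''$, set
$$m=4P,\qquad n=\lceil A'Q^{1/p}\Lambda^2\rceil,\qquad \epsilon=\min\Big\{1,\frac{m^{(a+1)/2}}{A''\Lambda^{A''}Q^{a/2+1/(2p)}}\Big\},\qquad \ell=\lceil\epsilon^{-2/(2a-1)}\rceil.$$
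Let $n_0=m$, $n_1=\dots=n_p=n$ and $n_{p+1}=\ell$. The blocks
$$I_i=\{(p+2)k+i:n_i\le k<2n_i\},\qquad 0\le i\le p+1,$$
are disjoint and do not contain $1$. On $I_i$ we have $\lambda_k\asymp n_i^{-a}$. Write $x_{[i]}$ for the restriction of $x$ to $I_i$. Define
$$\text{(R):}\quad q(x)=\epsilon,\qquad\qquad\text{(F):}\quad q(x)=\ell^{-a}\sum_{k\in I_{p+1}}\big(1-x_k^2/\lambda_k\big).$$
In both cases $\tau:=q(0)$ satisfies $\epsilon^\theta\lesssim\tau\le1$. We only need $N$ to be large enough to contain the blocks. Under (R) the last block is not used, which gives the stated condition on $N$.

Let $u\in\mathbb R^{I_0}$ and $W\in(\mathbb R^n)^{\otimes p}$ have independent standard normal entries. For a small constant $\kappa>0$, put
$$G(x)=x_1+\frac{\kappa}{\sqrt m}\langle u,x_{[0]}\rangle\,q(x)+\kappa h(x),\qquad h(x)=\frac1{\sqrt n}\langle W,x_{[1]}\otimes\dots\otimes x_{[p]}\rangle.$$
We will show that $h$ conceals $u$ at the candidates, although it vanishes at all σ-points.

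Let $\mathcal E$ be the event that $|u|^2\le100m$ and $|h(z)|\lesssim|z|^p$ on $\mathbb C^N$. With a suitable constant, $\mathbb P(\mathcal E)\ge0.98$. Indeed, the first bound follows from Markov's inequality. For the second, a union bound over products of $1/(2p)$-nets bounds $W$ by $O(\sqrt n)$ on products of real unit vectors, and complex vectors cost a factor $2^p$. On $\mathcal E$ we have $|G(z)-z_1|\lesssim\kappa(1+|z|)^{p+1}$. Thus $G\in\mathcal H$ for small $\kappa$. This also justifies Remark 1.

**Step 2: the target determines $u$.** Work on $\mathcal E$. Put $I_*=\{1\}\cup I_0$ and $g=e_1+\kappa\tau u/\sqrt m$, so that $g^T\Sigma g\asymp1$. We claim that
$$r_t=z_t\,\frac{\Sigma g}{g^T\Sigma g},\qquad C_t=v_t\Sigma-\beta_t\Sigma gg^T\Sigma$$
for scalars $z_t\in[0,y]$ and $\beta_t$. This holds at $t=0$.

Suppose it holds at time $t$. Then $L_j$ is supported in $I_*$ for $j\in I_*$, and $L_j=\sqrt{v_{t+1}\lambda_j}\,e_j$ otherwise. Every σ-point has at most one nonzero coordinate outside $I_*$. Since $p\ge2$, $h$ vanishes at all of them. On vectors supported in $I_*$ we have $G(x)=\langle g,x\rangle$.

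For $j\notin I_*$, the $j$-th entries of $D^+$ and $D^-$ are equal. They vanish except under (F) with $j\in I_{p+1}$, when they are $O(\ell^{-a})$. Consequently
$$J=\hat Cg,\qquad H=1+g^T\hat Cg+s_t,\qquad0\le s_t\lesssim\ell^{1-2a}\le1.$$
The vector $\hat Cg$ is parallel to $\Sigma g$. So the claimed form persists, with
$$z_{t+1}=(1-k_t)\alpha z_t+k_ty,\qquad k_t=g^T\hat Cg/H.$$
Because $\hat C\succeq\omega\Sigma$, we have $1\lesssim k_t<1$. Hence $r=r_T(G)$ satisfies
$$r_k=\zeta\lambda_kg_k\quad(k\in I_*),\qquad\text{for some }\zeta\asymp1. \tag{A.1}$$

Under (R) the exact posterior mean also satisfies (A.1). In that case $G=\langle g,\cdot\rangle+\kappa h$, and $h$ does not involve the coordinates in $I_*$. Given the other coordinates, the posterior mean on $I_*$ is $\Sigma g\,(y-\kappa h)/(1+g^T\Sigma g)$. Relative to their prior, those other coordinates have posterior density proportional to
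$$\exp\Big(-\frac{(y-\kappa h)^2}{2(1+g^T\Sigma g)}\Big)\le1.$$
Since $\|h\|_{L^2(\gamma)}\lesssim1$, Jensen's inequality bounds the normalizing constant from below. The posterior mean of $\kappa h$ is therefore $O(\kappa)$, which gives (A.1) for small $\kappa$.

Given the output $\tilde r$, define $\tilde u_k=\sqrt m\,\lambda_1\tilde r_k/(\kappa\tau\lambda_k\tilde r_1)$ for $k\in I_0$, with $\tilde u=0$ if $\tilde r_1=0$. By (A.1) the same formula applied to $r$ returns $u$. If $|\tilde r-r|\le r_1/2$, it follows that $|\tilde u-u|\lesssim m^{a+1/2}\tau^{-1}|\tilde r-r|$. Otherwise $|\tilde r-r|\gtrsim1$. In either case, on $\mathcal E$,
$$|\tilde r-r|\gtrsim\tau m^{-a}\min\{1,|\tilde u-u|/\sqrt m\}. \tag{A.2}$$

**Step 3: the candidates.** Let $\mathcal F_j$ be generated by $u$, $W$, the internal randomness and $x^1,\dots,x^j$. Under any allowed $\gamma'$, chi-square tail bounds show that
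$$|x_{[0]}|^2\lesssim m^{1-a}\Lambda,\qquad|q(x)|\lesssim\epsilon\Lambda,\qquad|x_{[i]}|^2\gtrsim n^{1-a}\quad(1\le i\le p) \tag{A.3}$$
fails with probability at most any prescribed power of $1/K$. For the middle bound under (F), we use $\Sigma'=\Sigma$ and $\ell^{1/2-a}\le\epsilon$. For the last, we use $\mathbb P(\chi_n^2<n/2)\le e^{-n/16}$ and take $A'$ large. By (3.1), with probability at least $0.99$ all candidates satisfy (A.3).

Put $\xi_j=x^j_{[1]}\otimes\dots\otimes x^j_{[p]}$. Let $\phi_j=\xi_j/|\xi_j|$ if $x^j$ satisfies (A.3), and $\phi_j=0$ otherwise. Under $\gamma'$, the polynomial $\langle x_{[1]}\otimes\dots\otimes x_{[p]},w\rangle$ has degree $p$ and $L^2$ norm $\lesssim n^{-ap/2}|w|$. By Gaussian hypercontractivity, it exceeds $s$ times this norm in modulus with probability $\lesssim\exp(-cs^{2/p})$.

Together with (3.1) and (A.3), this verifies the tail hypothesis of Lemma A.1 with $\sigma\asymp(\Lambda/n)^{p/2}$. The constant here does not depend on $A'$. The condition on $\sigma$ then holds for large $A'$.

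We obtain an event $\mathcal E'$, determined by the candidates and of probability at least $0.98$, on which (A.3) holds and
$$\Gamma:=\big(n^{-1}\langle\xi_i,\xi_j\rangle\big)_{i,j\in S}\succeq c\,n^{-1-p(a-1)}I\qquad\text{for all }|S|\le Q. \tag{A.4}$$

**Step 4: the solves do not determine $u$.** Condition on the full transcript, including the internal randomness and all candidates, and suppose $\mathcal E'$ holds. Each candidate and query depends on $(u,W)$ only through earlier answers, and each answer is affine in $(u,W)$. By induction over the operations, the conditional law of $(u,W)$ is the standard Gaussian conditioned on the observed linear equations, with the query points regarded as fixed.

Let $S$ index the candidates at which sampled solves were made. After subtracting $x_1^j$ and dividing by $\kappa$, these solves reveal $\Phi u+(h(x^j))_{j\in S}$. Row $j$ of $\Phi$ is $m^{-1/2}q(x^j)x^j_{[0]}$, and the second term has covariance $\Gamma$. These equations alone leave $u$ with covariance $(I+\Phi^T\Gamma^{-1}\Phi)^{-1}$. By (A.3) and (A.4),
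$$\operatorname{tr}(\Phi^T\Gamma^{-1}\Phi)\lesssim Qm^{-a}\epsilon^2\Lambda^3n^{1+p(a-1)}\lesssim Q^{a+1/p}m^{-a}\epsilon^2\Lambda^{5+2p(a-1)}.$$
For large $A''$ the trace is at most $m/4$. So the covariance has at least $3m/4$ eigenvalues that are at least $1/2$. The free solves subtract a positive semidefinite matrix of rank at most $P=m/4$. At least $m/2$ such eigenvalues remain.

Anderson's inequality now gives, for a small absolute constant $c_0$,
$$\mathbb P\big(|\tilde u-u|^2\le c_0m\ \big|\ \text{transcript}\big)\le\mathbb P(\chi^2_{m/2}\le2c_0m)\le0.1.$$
Hence, with probability at least $1/2$, both $\mathcal E$ and $|\tilde u-u|^2>c_0m$ hold. By (A.2),
$$\sup_{G\in\mathcal H}\mathbb E|\tilde r-r|\ge\mathbb E\big[\mathbf 1_{\mathcal E}|\tilde r-r|\big]\gtrsim m^{-a}\epsilon^\theta\gtrsim Q^{-\delta}\Lambda^{-A''}\mathcal R_\theta(P,Q).\qquad∎$$

## Appendix B. Proof of Theorem 3.3(ii)

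We take $\delta$ small. In exponents, $O(\delta)$ has a constant depending only on $a$, so it suffices to prove the bound with $Q^{O(\delta)}$.

Let $\mathcal U$ be the set of scalar functions that are holomorphic near the complex ball $\{|z|\le1/2\}$, bounded by $1$ on it, and real at real points. We will express $f(0)$ through integrals and then estimate those integrals from samples.

### B.1. Polynomial expansions

Choose $a'\in(1,a)$ close to $a$, and then $\eta>0$ small. Put $b_k=\eta k^{-a'/2}$ and $t_k=k^{(a-a')/2}$. We may assume $|b|\le1/8$ and $b_k\le t_k\sqrt{\lambda_k}$.

Let $\mu=\bigotimes_k\mu_k$ be $\gamma$ conditioned on the box $\prod_k[-b_k,b_k]$. Since $b_k/\sqrt{\lambda_k}$ grows like a power of $k$, this box has $\gamma$-measure $\gtrsim1$. Let $\psi_\nu=\prod_k\psi_{k,\nu_k}$, $\nu\in\mathbb N_0^N$, be the orthonormal polynomials of $\mu$. For multi-indices, $|\nu|=\sum_k\nu_k$.

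Put $b_k'=\min\{b_k,\sqrt{\lambda_k}\}$. The measure $\mu_k$ dominates $4/9$ times the uniform law on $[-b_k',b_k']$. Expansion in Legendre polynomials gives $|\psi_{k,j}|\le\frac32(j+1)$ on this interval. Chebyshev's growth inequality extends the bound to $[-b_k,b_k]$ with a factor $(2t_k)^j$. Since $\psi_{k,0}=1$, on the box we have
$$|\psi_\nu|\le\varpi_\nu:=\prod_k(A_*t_k)^{\nu_k}$$
for any constant $A_*\ge6$.

We use the moment inequality of Carbery and Wright [18]. There is an absolute constant $C_*$ such that, for every log-concave probability measure on $\mathbb R^N$, every polynomial $w$ of degree at most $d$, and every $s\ge2$,
$$\|w\|_{L^s}\le(C_*s)^d\|w\|_{L^2}. \tag{B.1}$$
The measure $\mu$ is log-concave. We take $A_*=\max\{6,2C_*/\delta\}$.

For $f\in\mathcal U$, the coefficients $f_\nu=\int f\psi_\nu\,d\mu$ satisfy
$$|f_\nu|\le\rho_\nu:=(8b)^\nu\big(|\nu|^{|\nu|}/\nu^\nu\big)^{1/2}. \tag{B.2}$$
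To see this for $\nu\neq0$, fix the coordinates outside the support of $\nu$ in the box. Expand $f$ in the remaining ones on the polydisc of radii $R_k=2b_k+\frac14\sqrt{\nu_k/|\nu|}$. All these points lie in $\{|z|\le1/2\}$. The integral $\int x^i\psi_{k,j}\,d\mu_k$ vanishes for $i<j$ and has modulus at most $b_k^i$ otherwise. Cauchy's estimates give $|f_\nu|\le\prod_{\nu_k>0}2(b_k/R_k)^{\nu_k}\le\rho_\nu$.

We have $1\le|\nu|^{|\nu|}/\nu^\nu\le e^{|\nu|}|\nu|!/\nu!$. For $0<s\le2$ and any nonnegative sequence $c$ with $e\sum_kc_k^s\le1/2$, the multinomial theorem therefore gives
$$\sum_\nu\Big(c^\nu\big(|\nu|^{|\nu|}/\nu^\nu\big)^{1/2}\Big)^s\le2.$$
Choose $a'$ so that $(2/a+\delta)a'>2$ and $a'-(a-a')/\delta>1$. For small $\eta$ we obtain
$$\sum_\nu\rho_\nu^{2/a+\delta}\le2,\qquad\sum_\nu(\varpi_\nu^{1/\delta}\rho_\nu)^2\le2.$$
In particular $\varpi_\nu\le2\rho_\nu^{-\delta}$. For $\beta\in(0,1]$, the set $\mathcal I_\beta=\{\nu:\rho_\nu\ge\beta\}$ thus satisfies
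$$|\mathcal I_\beta|\lesssim\beta^{-2/a-\delta},\qquad\max_{\nu\in\mathcal I_\beta}\varpi_\nu\lesssim\beta^{-\delta},\qquad\sum_{\nu\notin\mathcal I_\beta}\varpi_\nu^2\rho_\nu^2\lesssim\beta^{2-2/a-3\delta}. \tag{B.3}$$

### B.2. Point values from integrals

Write $s\odot x$ for the coordinatewise product.

**Lemma B.1.** *For every $\tau\in(0,1]$ there is a functional*
$$\mathcal L_\tau f=\sum_{i=1}^{M}\int f(s^i\odot x)\,w_i(x)\,\mu(dx),\qquad s^i\in[\tfrac12,1]^N,$$
*such that*
$$\sup_{f\in\mathcal U}|\mathcal L_\tau f-f(0)|\lesssim\tau,\qquad M\lesssim\tau^{-O(\delta)},\qquad\sum_i\|w_i\|_{L^{2/\delta}(\mu)}\lesssim\tau^{1-1/\theta-O(\delta)}.$$
*Under rule (F), $M=1$ and $s^1=(1,\dots,1)$.*

*Proof. Rule (F).* Average $f$ over all changes of sign of the coordinates. This preserves $f(0)$ and the coefficients $f_{2\nu}$, and removes all other coefficients. Note that $\rho_{2\nu}=\rho_\nu^2$ and $\varpi_{2\nu}=\varpi_\nu^2$. By (B.3) the resulting series converges uniformly on the box, so $f(0)=\sum_\nu f_{2\nu}\psi_{2\nu}(0)$. Take
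$$w_1=\sum_{\nu\in\mathcal I_\beta}\psi_{2\nu}(0)\psi_{2\nu},\qquad\beta^{2-2/a-3\delta}=\tau.$$
By (B.3), the error is $O(\tau)$ and $\|w_1\|_{L^2}^2\lesssim\beta^{-2/a-5\delta}$. In (B.1) with $s=2/\delta$, the factor is at most $\max_{\mathcal I_\beta}A_*^{2|\nu|}\lesssim\beta^{-2\delta}$. Hence $\|w_1\|_{L^{2/\delta}}\lesssim\tau^{-1/(2a-2)-O(\delta)}$. This is the claim, since $1-1/\theta=-1/(2a-2)$.

*Rule (R).* Give all coordinates $2^l\le k<2^{l+1}$ a common scale $s_l$, and put $\bar f(s)=\int f(s\odot x)\,\mu(dx)$. Then $\bar f(0)=f(0)$. The function $\bar f$ is holomorphic and bounded by $1$ on the polydisc
$$|s_l|\le R_l:=c\,\eta^{-1}2^{l(a'-1)/4},$$
where $c>0$ depends only on $a'$. This follows from $\sum_{2^l\le k<2^{l+1}}b_k^2\le\eta^22^{l(1-a')}$.

For $j\ge1$, let $U_j$ evaluate at $0$ the polynomial interpolant at $j+1$ equispaced nodes of $[1/2,1]$. Let $U_0$ be evaluation at $1$. By Lagrange's formula, the absolute weights of $U_j$ sum to at most $(4j)^j/j!\le11^j$. Put $\Delta_0=U_0$ and $\Delta_j=U_j-U_{j-1}$. Then $\Delta_j$ annihilates polynomials of degree below $j$. Its number of nodes and the sum of its absolute weights are both at most $12^j$.

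For $\Delta_\nu=\bigotimes_l\Delta_{\nu_l}$ and small $\eta$, Cauchy's estimates give
$$|\Delta_\nu\bar f|\le\rho_\nu':=\prod_l(24/R_l)^{\nu_l},\qquad\sum_\nu\Delta_\nu\bar f=\bar f(0).$$
The identity holds for monomials and extends to $\bar f$ by absolute convergence. Since $R_l$ grows geometrically, a small $\eta$ also ensures $\sum_\nu12^{|\nu|}(\rho'_\nu)^\delta\le2$.

Keep the terms with $\rho'_\nu\ge\tau^2$. The error is at most $2\tau^{2(1-\delta)}\le2\tau$. The number of nodes and the sum of the absolute weights are at most $2\tau^{-2\delta}$. Take these nodes as the $s^i$ and these weights as constant functions $w_i$. ∎

### B.3. Integrals from samples

**Lemma B.2.** *Let $f\in\mathcal U$, and let $w$ be known. From the values of $f$ at $n$ independent samples of $\mu$, one can estimate $\int fw\,d\mu$ with root mean square error $\lesssim n^{-a/2+O(\delta)}\|w\|_{L^{2/\delta}(\mu)}$.*

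*Proof.* We may assume $n$ is large. Divide half of the samples into $\lceil a\log_2n\rceil$ batches of size $n_1\asymp n/\log n$. By (B.3) we can choose $\beta$ with $\beta^{-2/a-3\delta}\asymp n_1$ and $\sum_{\nu\in\mathcal I_\beta}\psi_\nu^2\le n_1/2$ on the box. Let $\Pi$ be the orthogonal projection onto the span of these polynomials.

Start with $g_0=0$, and set
$$g_{i+1}=g_i+\sum_{\nu\in\mathcal I_\beta}\widehat{\mathbb E}_i[(f-g_i)\psi_\nu]\,\psi_\nu,$$
where $\widehat{\mathbb E}_i$ is the average over a fresh batch. Given $g_i$, the function $g_{i+1}$ has mean $\Pi f$. Its total variance is at most $n_1^{-1}\int(f-g_i)^2\sum_{\mathcal I_\beta}\psi_\nu^2\,d\mu$. Therefore
$$\mathbb E\|f-g_{i+1}\|_{L^2}^2\le\|f-\Pi f\|_{L^2}^2+\tfrac12\,\mathbb E\|f-g_i\|_{L^2}^2.$$
Let $g$ be the last iterate, clipped to $[-1,1]$. By (B.2) and (B.3), $\mathbb E\|f-g\|_{L^2}^2\lesssim n^{1-a+O(\delta)}$.

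Return $\int gw\,d\mu$ plus the average of $(f-g)w$ over the remaining samples. This estimate is unbiased. By Hölder's inequality and $|f-g|\le2$, its conditional variance is
$$\lesssim n^{-1}\int(f-g)^2w^2\,d\mu\lesssim n^{-1}\|w\|_{L^{2/\delta}}^2\|f-g\|_{L^2}^{2(1-\delta)}.$$
Taking expectations and using Jensen's inequality completes the proof. ∎

One batch of solves can be used for many centres, as follows. Fix $s\in[1/2,1]^N$, and evaluate $G$ at $Q^{1-O(\delta)}\le Q$ independent points $s\odot X$ with $X\sim\gamma$. This law obeys rule (R), and obeys rule (F) when $s=(1,\dots,1)$.

Let $x_0$ be any centre with $|\Sigma^{-1/2}x_0|\lesssim1$. The batch gives the values of $f(x)=G(x_0+s\odot x)$ at independent samples of $\mathcal N(-x_0/s,\Sigma)$, where the division is coordinatewise. Each component of $f$ is a bounded multiple of an element of $\mathcal U$.

By the Gaussian shift formula, the density $\varrho$ of $\mu$ with respect to $\mathcal N(-x_0/s,\Sigma)$ has bounded moments of every fixed order. Accept each sample with probability $\min\{1,Q^{-\delta}\varrho\}$. Markov's inequality gives $\mathbb E[\varrho\,\mathbf 1_{\varrho>Q^\delta}]\lesssim Q^{-2}$. So for large $Q$ the acceptance rate is at least $Q^{-\delta}/2$, and the accepted law is within $O(Q^{-2})$ of $\mu$ in total variation.

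Couple the accepted samples with exact samples of $\mu$ and apply Lemma B.2. For large $Q$, this estimates any given component of $\int fw\,d\mu$ with error
$$\lesssim Q^{-a/2+O(\delta)}\|w\|_{L^{2/\delta}(\mu)} \tag{B.4}$$
with probability at least $3/4$. Taking the median over $O(\log Q)$ independent batches reduces the failure probability to any prescribed power of $1/Q$.

### B.4. The algorithm

We construct an inexact run. Put $m_0=\lfloor(P-T)/(2T)\rfloor\asymp P$. At each step, compute $\hat y$ and the first $m_0$ rows of $D^\pm$ by free solves. This uses at most $P$ free solves in total. Rows beyond $N$ are ignored throughout.

By Lemma 3.2(b), setting all rows beyond $m$ to zero contributes $O(m^{-a})$ to the defect. If $Q$ is below a sufficiently large constant, or if $m_0^{a+1}>Q^a$, we do this with $m=m_0$. Lemma 3.2(c) then proves the bound.

Otherwise, consider all $m=m_0,2m_0,4m_0,\dots$ with $m^{a+1}\le Q^a$, and put $\tau_m=(m^{a+1}/Q^a)^{\theta/2}$. For $m<j\le2m$, approximate row $j$ of $D^\pm$ by
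$$\mathcal L_{\tau_m}\big[G(\hat r\pm2L_j+\cdot)\big]-\mathcal L_{\tau_m}\big[G(\hat r+\cdot)\big]. \tag{B.5}$$

*Bias.* By Lemma 3.2(b), the vector
$$\big(G(\hat r\pm2L_j+z)-G(\hat r+z)\big)_{m<j\le2m}$$
has norm $O(m^{-a/2})$ for $|z|\le1/2$. Apply Lemma B.1 to its inner product with an arbitrary real unit vector. The error of (B.5) over the whole block has Frobenius norm $O(\tau_mm^{-a/2})$.

*Sampling error.* All σ-points $x_0$ satisfy $|\Sigma^{-1/2}x_0|\lesssim1$, by Lemma 3.2(a) and $\hat C\preceq v_{t+1}\Sigma$. There are $O(\log Q)$ blocks. Each functional has $Q^{O(\delta)}$ terms, since $\tau_m\ge Q^{-a/2}$. We can therefore assign fresh batches of size $Q^{1-O(\delta)}$ to every step, block and term, using at most $Q$ sampled solves in total. These batches are shared by all centres in the block and are independent of those centres.

The number of scalar integrals is polynomial in $Q$. By a union bound, (B.4) holds for all of them outside an event of probability $Q^{-2a}$. The sampling error of a block then has Frobenius norm
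$$\lesssim\sqrt m\;\tau_m^{1-1/\theta}\,Q^{-a/2+O(\delta)}=\tau_mm^{-a/2}Q^{O(\delta)}.$$

*Total error.* The weak norm supplies a further factor $O(m^{-a/2})$. Each block therefore contributes
$$\lesssim m^{-a}\tau_mQ^{O(\delta)}=\mathcal R_\theta(m,Q)\,Q^{O(\delta)}$$
to the defect. Let $m_1$ be the first member of the dyadic sequence with $m_1^{a+1}>Q^a$. Set the rows beyond $m_1$ to zero, at a cost $\lesssim m_1^{-a}=\mathcal R_\theta(m_1,Q)$. Since $\theta(a+1)/2<a$, the function $\mathcal R_\theta(\cdot,Q)$ is decreasing. The total defect is thus $\lesssim Q^{O(\delta)}\mathcal R_\theta(P,Q)$.

Before using the estimated data, project them in the weak norm onto the closed convex set $\{\|\mathbf d\|_s\le A_t\}$. This set contains the exact data, so the defect does not increase. The projection also ensures that Lemma 3.2 applies for every outcome of the sampling.

Outside the failure event, Lemma 3.2(c) gives the required bound. On the failure event the error is bounded, by Lemma 3.2(a). Its contribution to the expectation is $O(Q^{-2a})$, which is $\lesssim\mathcal R_\theta(P,Q)$ because $m_0\le Q$. ∎
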